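# Which Persistence Intensity Functions Can Poisson Point Clouds Approximate? A Sharp Threshold at Death/Birth Ratio Two in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Kim and Kim showed that any probability density on the birth–death half-plane is the persistence intensity function of some random point cloud. The points of their clouds are strongly dependent. We determine how far this result extends to Poisson clouds with arbitrary finite mean measures on $\mathbb R^D$, where $D\ge2$ is fixed.

Consider the Čech filtration in a degree $1\le k<D$, or the Vietoris–Rips filtration in degree one. All probability densities on an open set are vague limits of expected diagrams of Poisson clouds if and only if death is at most twice birth throughout that set. Beyond this line there are two obstructions. An isolated compact cluster of bars must have integer mass, and if its mass is one, then birth and death must be positively associated. For the Čech filtration in degree one, we prove a partial local converse under total positivity.

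Lastly, we show that the minimax lower bound of Han, Kim and Kim holds for degree-one Vietoris–Rips diagrams of planar Poisson clouds with singular mean measures, even for tests that observe all the points.

## 1 Introduction

The persistence intensity function of a random point cloud gives the expected number of topological features at each birth and death scale. Which functions can occur? Can a prominent loop appear in half of the clouds and leave no trace in the others? Can a loop that is born unusually early tend to die unusually late? The answers determine which alternatives a test on persistence intensities has to face.

If the points may depend on one another arbitrarily, all of this is possible. Han, Kim and Kim (2026) draw a pair $(b,d)$ from a prescribed density and then arrange points on a circle of radius $d$ with largest gap $2b$. The degree-one Čech diagram is exactly $\{(b,d)\}$, so every probability density is an intensity. This realization theorem underlies the minimax lower bound for their two-sample test. Their torus experiment, like much of the literature, uses Poisson clouds, whose points cannot coordinate in this way.

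We ask how much of the realization theorem survives for Poisson clouds. We allow any finite mean measure, let the expected number of points diverge, and require only approximation in a weak sense. The answer changes at the line $d=2b$. Below it, one random point can switch a bar on or off, and every intensity can be approximated. Above it, even a diverging number of independent points cannot do so.

### 1.1 Related work

**Persistence intensity functions.** Divol and Chazal (2019) give conditions under which the intensity exists, and Wu, Kim and Rinaldo (2024) study its estimation. The lower bounds of Wu et al. and of Pegoraro and Beraha (2026) use random diagrams with at most one point. The closest work is Han et al. (2026), who realize such diagrams by planar clouds with dependent points.

**Diagrams of Poisson clouds.** Hiraoka, Shirai and Trinh (2018) describe the support of the limiting diagram for a class of stationary processes. Bobrowski, Kahle and Skraba (2017) and Bobrowski and Skraba (2026) determine the growth of the largest ratio $d/b$. These results start from a sampling model and compute properties of its diagrams. We know of no earlier result on which intensities can be approximated when the Poisson model is free to vary.

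**Methods.** Our obstructions combine the induced matching theorem of Bauer and Lesnick (2015), the inequalities of Harris (1960) and Efron and Stein (1981), and the argument behind Seymour's (1973) bound on incomparable set families. Collapsing a vertex to a neighbor at a multiplicative cost in scale is a familiar device; see Sheehy (2013). Our converse adapts the circle construction of Han et al. and uses the representation of max-infinitely divisible laws due to Balkema and Resnick (1977). The testing bound uses the mixture method of Ingster (1993).

### 1.2 Our contributions

The first contribution is an inequality for every Poisson cloud in $\mathbb R^D$, in every positive degree (Theorem 3.1). It bounds the fluctuation of the number of bars in a compact subset of $\{d>2b\}$ by the expected number of bars in a surrounding collar. Its constant does not depend on the mean measure. The inequality and its proof give the integer-mass and association constraints (Theorem 3.2).

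The second contribution is a set of matching constructions. They show that $d=2b$ is the exact threshold for approximate realization, for Čech diagrams in degrees $1\le k<D$ and Vietoris–Rips diagrams in degree one (Theorem 4.2). They also give a partial converse to the association constraint (Proposition 4.4).

The third contribution concerns testing. These constraints make the Poisson model much smaller than the general one, so one might expect a faster separation rate. When singular mean measures on large domains are allowed, no faster rate is possible, even with access to the clouds themselves (Theorem 5.2).

### 1.3 Organization

Section 2 fixes notation. Section 3 states the obstructions, Section 4 the realization results, and Section 5 the minimax lower bound. All proofs are in the Supplementary Material that follows the conclusion.

## 2 Preliminaries

### 2.1 Persistence diagrams

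Fix a dimension $D$, a degree $k\ge1$, a coefficient field, and one of two filtrations $\mathcal K_t(X)$ of a finite set $X\subset\mathbb R^D$. The Čech complex consists of the subsets contained in a closed ball of radius $t$. The Vietoris–Rips complex consists of the subsets of diameter at most $t$.

The degree-$k$ diagram $\mathrm{PD}(X)$ is a counting measure on $\Omega=\{(b,d):0<b<d\}$ with at most $|X|^{k+1}$ points, called bars. For $s<t$, let $\beta^{s,t}(X)$ be the number of bars with $b\le s$ and $d>t$.

We order $\Omega$ coordinatewise and put
$$W=\{(b,d)\in\Omega:d\le 2b\}.$$
A bar outside $W$ is called *long*. For compact $K\subset\Omega\setminus W$, define
$$\mathcal M(K)=\{z':\ z/2\le z'\le z\ \text{ or }\ z\le z'\le 2z\ \text{ for some }z\in K\}.$$
This is a compact subset of $\Omega$ containing $K$. It is obtained by moving both endpoints of a bar in the same direction, each by a factor of at most two.

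### 2.2 Poisson clouds and Poisson limits

A *Poisson cloud* is the support of a Poisson process on $\mathbb R^D$ with a finite mean measure, which may have atoms. Its expected diagram is $\nu_X=\mathbb E\,\mathrm{PD}(X)$. The density of $\nu_X$, when it exists, is the persistence intensity function. We identify densities with the measures they define.

**Definition 1.** Let $U\subseteq\Omega$ be open. A finite measure $\nu$ on $\Omega$ is a *Poisson limit on $U$* if there are Poisson clouds $X_j$ in $\mathbb R^D$ such that
$$\int\varphi\,d\nu_{X_j}\longrightarrow\int\varphi\,d\nu\qquad\text{for every }\varphi\in C_c(U).$$
When $U=\Omega$, we simply call $\nu$ a *Poisson limit*.

This is vague convergence. It is implied by convergence of intensities in $L^1$, or in the norm $\|w\,\cdot\|_2$ for any positive continuous weight $w$. The vague topology is metrizable, so a finite vague limit of Poisson limits is again a Poisson limit.

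Our constructions use the following condition.

**(S)** The filtration is Čech and $1\le k<D$, or it is Vietoris–Rips, $k=1$ and $D\ge2$.

### 2.3 Minimax testing framework

We recall the model of Han et al. Let $w$ be a weight admissible in their sense. We use only that it is smooth and positive on $\Omega\cap\{d<M\}$. The class $\mathcal P(M,N,L)$ consists of the laws of diagrams of random clouds satisfying three conditions.

- All deaths are less than $M$.
- The intensity $p$ satisfies $\|w^2p\|_2\ge L$.
- There are an $\mathbb N_0$-valued variable $Z$ and a function $h\ge1$ such that the diagram has at most $h(Z)$ bars, and the conditional intensities $p_\ell$ given $Z=\ell$ satisfy
$$\sum_\ell h(\ell)^3\,\|w^2p_\ell\|_\infty\,\mathbb P(Z=\ell)\le N.\tag{1}$$

The anisotropic Sobolev ball $\mathcal S_2^{s_1,s_2}(R)$ consists of the $f\in L^1\cap L^2$ with
$$\int(|\xi_1|^{2s_1}+|\xi_2|^{2s_2})|\hat f(\xi)|^2\,d\xi\le(2\pi)^2R^2.$$
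Put $\bar s=2/(1/s_1+1/s_2)$. Given independent samples of sizes $n$ and $m$ with intensities $p$ and $q$, one tests
$$\mathrm H_0:\ p=q\qquad\text{against}\qquad \mathrm H_1(\rho):\ w(p-q)\in\mathcal S_2^{s_1,s_2}(R),\ \ \|w(p-q)\|_2\ge\rho .$$
For $n\asymp m$, Theorems 4.2 and 4.3 of Han et al. give the minimax separation rate $(n+m)^{-\bar s/(2\bar s+1)}$.

## 3 Constraints on long bars

The results of this section hold for both filtrations and every $k\ge1$.

**Theorem 3.1.** Let $K\subset\Omega\setminus W$ be compact, and let $U\subseteq\Omega$ be an open set containing $\mathcal M(K)$. There is a constant $C=C(D,K,U)$ such that every Poisson cloud $X$ in $\mathbb R^D$ satisfies
$$\min_{r\in\mathbb N_0}\ \mathbb E\,\bigl|\mathrm{PD}(X)(K)-r\bigr|\ \le\ C\,\nu_X(U\setminus K).$$
In particular, $\operatorname{dist}(\nu_X(K),\mathbb N_0)\le C\,\nu_X(U\setminus K)$.

Thus the intensity, although only a first-order summary, controls the fluctuations of an isolated cluster of long bars.

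**Theorem 3.2.** Let $\nu$ be a finite measure with compact support $K_0\subset\Omega\setminus W$. Suppose that $\nu$ is a Poisson limit on some open set containing $\mathcal M(K_0)$.

1. The mass $\nu(K_0)$ is an integer.
2. If $\nu(K_0)=1$, then for all continuous, coordinatewise nondecreasing $\varphi,\psi:\mathbb R^2\to[0,1]$,
$$\int\varphi\psi\,d\nu\ \ge\ \int\varphi\,d\nu\int\psi\,d\nu .$$

The second conclusion is positive association in the sense of Esary, Proschan and Walkup (1967). It implies that birth and death have nonnegative covariance. Nothing is assumed about the bars outside a neighborhood of $\mathcal M(K_0)$.

**Remark 3.1 (Idea of the proof).** Inserting one point moves a long bar downward by at most a factor of two. This alone gives no bound uniform in the number of points, since a majority vote of many bits can switch between two states while rarely being near the switch. However, arbitrarily many well-separated points can be inserted together at the same cost. After rounding to a lattice, the cloud splits into a bounded number of independent, well-separated classes. Harris's inequality handles each class, whatever its size.

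## 4 Realization by Poisson clouds

### 4.1 The threshold

**Proposition 4.1.** Assume (S). If $\nu$ is a finite measure concentrated on $W$ and $z_1,\dots,z_r\in\Omega$, with $r\ge0$, then $\nu+\sum_i\delta_{z_i}$ is a Poisson limit. The mean measures of the approximating clouds can be taken to have smooth, compactly supported densities.

Together with Theorem 3.2, this gives our main result.

**Theorem 4.2.** Assume (S), and let $O\subseteq\Omega$ be nonempty and open. Every probability density on $O$ is a Poisson limit if and only if $O\subseteq W$. If $O\not\subseteq W$, there is a smooth counterexample with compact support in $O$.

For such a counterexample $f$ and any positive continuous $w$, the distance $\|w(p-f)\|_2$ is bounded away from zero over all intensities $p$ of Poisson clouds in $\mathbb R^D$.

**Corollary 4.3.** Assume (S).

1. Let $z_1,\dots,z_J\in\Omega$ be pairwise incomparable, and let $a_i>0$. Then $\sum_i a_i\delta_{z_i}$ is a Poisson limit if and only if $a_i$ is an integer for every $z_i\notin W$.
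2. The Poisson limits form a closed, nowhere dense subset of the probability densities on $\Omega$ in the $L^1$ metric.

### 4.2 The law of one long bar

A density is *totally positive of order two* (TP$_2$) if
$$f(b,d)f(b',d')\ge f(b,d')f(b',d)\qquad\text{for }b\le b',\ d\le d'.$$

**Proposition 4.4.** Use the Čech filtration with $k=1$ and $D\ge2$. Every $z_0\in\Omega\setminus W$ has a neighborhood $V\subset\Omega\setminus W$ with the following property. Let $K\subset V$ be a closed rectangle, and let $f$ be a TP$_2$ probability density that is positive on $K$ and zero elsewhere. Then $f$ is a Poisson limit on an open set containing $\mathcal M(K)$.

**Remark 4.1.** Total positivity is stronger than association, so we do not obtain a full characterization. The two conditions do decide some natural families. On a rectangle $K$ as above, let
$$f_\gamma(b,d)\propto u(b)v(d)e^{\gamma bd},$$
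with $u$ and $v$ positive and continuous. For $\gamma\ge0$ this density is TP$_2$. For $\gamma<0$, the conditional mean of $d$ decreases strictly in $b$, so the covariance is negative. Hence $f_\gamma$ is a Poisson limit on a neighborhood of $\mathcal M(K)$ exactly when $\gamma\ge0$.

## 5 Minimax lower bound for Poisson clouds

In this section $D=2$, $k=1$, and the filtration is Vietoris–Rips. Vague approximation does not preserve membership in a Sobolev ball, so we need an exact construction.

**Proposition 5.1.** For $i=1,\dots,J$, let $g_i\ge0$ on $[22,23]$ and $f_i\ge0$ on $[24,25]$ each have integral less than one. There is a planar Poisson cloud whose diagram is a sum of $J$ independent diagrams, where the $i$-th has at most one bar and has intensity $\frac14g_i(b)f_i(d)$.

Splitting one product into two halves preserves the intensity and changes the diagram law. Thus the null hypothesis $p=q$ is strictly weaker than equality of diagram laws even for Poisson clouds.

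**Theorem 5.2.** Fix $M$ and $w$. There are $N_0,L_0>0$ such that the following holds for $N\ge N_0$ and $0<L\le L_0$. For all $s_1,s_2,R>0$ and $\gamma\in(0,1)$, there is $c>0$ such that, for all $n,m\ge1$, every test $\Delta$ based on the $n+m$ complete point clouds satisfies
$$\sup_{\mathrm H_0}\mathbb P(\Delta=1)+\sup_{\mathrm H_1(\rho)}\mathbb P(\Delta=0)\ \ge\ 1-\gamma,\qquad \rho=c\,(n\wedge m)^{-\bar s/(2\bar s+1)}.$$
Both suprema run only over pairs of planar Poisson clouds whose diagram laws belong to $\mathcal P(M,N,L)$.

For $n\asymp m$, the test of Han et al. attains this rate from the diagrams alone. It therefore remains rate-optimal in this smaller model, against a larger class of tests.

**Remark 5.1.** The mean measures in the proof consist of atoms and densities on segments. Their total mass and the diameter of their support grow with the sample size. Theorem 5.2 makes no claim about bounded sampling densities on a fixed domain.

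## 6 Conclusion

Under condition (S), the realization theorem of Han et al. extends approximately to Poisson clouds exactly up to death/birth ratio two. Beyond that ratio, isolated clusters have integer mass, and a single isolated bar has positively associated endpoints. Their minimax testing rate nevertheless persists for planar Poisson clouds with unrestricted mean measures. We leave open whether the threshold is still two when the dimension may grow along the approximating sequence, or when Poisson clouds are replaced by binomial ones.

---

# Supplementary Material

## A Background materials

We use the following published results.

**(F1) Stability** (Cohen-Steiner, Edelsbrunner and Harer, 2007; Chazal, de Silva and Oudot, 2014). For either filtration, finite sets at Hausdorff distance at most $h$ have diagrams at bottleneck distance at most $2h$.

**(F2) Induced matchings** (Bauer and Lesnick, 2015). Let $V\to V'$ be a morphism of pointwise finite-dimensional persistence modules over $\mathbb R$. Suppose that all structure maps of length $\varepsilon$ vanish on its kernel and on its cokernel. Then there is a partial matching of the barcodes that covers every bar longer than $\varepsilon$. If $[b,d)$ in $V$ is matched to $[b',d')$ in $V'$, then $b-\varepsilon\le b'\le b$ and $d-\varepsilon\le d'\le d$.

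**(F3) Nerves and duality** (Bauer, Kerber, Roll and Rolle, 2023; Hatcher, 2002). For compact semialgebraic $F\subset\mathbb R^{k+1}$, let $F_t$ be its closed $t$-neighborhood. If $F$ is finite, $(F_t)$ has the persistent homology of the Čech filtration. By Alexander duality, the rank of $H_k(F_s)\to H_k(F_t)$ is the number of bounded components of $\mathbb R^{k+1}\setminus F_s$ that are not contained in $F_t$. In particular, let $O$ be a bounded component of the complement of $F_s$ that lies in the unbounded component at every earlier time. Then $(s,\max_O\operatorname{dist}(\cdot,F))$ is a bar.

**(F4) Product measures** (Harris, 1960; Efron and Stein, 1981; see Boucheron, Lugosi and Massart, 2013). Two nondecreasing functions of finitely many independent bits have nonnegative covariance. For independent $\xi_1,\dots,\xi_J$ and a square-integrable function $F$ of them,
$$\operatorname{Var}F\le\sum_a\mathbb E\operatorname{Var}\bigl(F\mid \xi_{a'},\,a'\ne a\bigr).$$

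## B Proofs for Section 3

### B.1 Two lemmas

**Lemma B.1.** Let $X\subseteq X'$ be finite, and suppose that distinct points of $X'\setminus X$ are more than $2T$ apart. There is a partial matching of their diagrams that covers every bar with $2b<d<T/2$ in either diagram. If $z\in\mathrm{PD}(X)$ is matched to $z'\in\mathrm{PD}(X')$, then $z/2\le z'\le z$.

*Proof.* Let $\iota_t:H_k(\mathcal K_t(X))\to H_k(\mathcal K_t(X'))$ be induced by inclusion, and fix $t<T$. A simplex of $\mathcal K_t(X')$ has diameter at most $2t$, so it contains at most one new point.

Discard the isolated new vertices, which does not change $H_k$. Every remaining new vertex $x$ is joined by an edge to some $\pi(x)\in X$. Let $\pi$ be the identity on $X$.

If a simplex $\sigma$ contains such an $x$, then $\sigma\cup\{\pi(x)\}\in\mathcal K_{2t}(X')$. For Vietoris–Rips, this is the triangle inequality. For Čech, let $\sigma$ lie in the ball of radius $t$ about $c$. Then $|\pi(x)-c|\le3t$, so the ball of radius $2t$ about $c+(\pi(x)-c)/3$ contains $\sigma\cup\{\pi(x)\}$.

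Hence $\pi$ is a simplicial map into $\mathcal K_{2t}(X)$, and it is contiguous to the inclusion in $\mathcal K_{2t}(X')$. Both $\pi_*\iota_t$ and $\iota_{2t}\pi_*$ are therefore the structure maps from $t$ to $2t$. So these structure maps vanish on the kernel and cokernel of $\iota$.

Replace both modules by zero for $t\ge T$. The vanishing then holds for all $t$, and (F2) applies in the variable $\log t$ with $\varepsilon=\log2$. Keep the matched pairs in which some death is less than $T/2$. Both deaths in such a pair are less than $T$, so neither bar was affected by the truncation. ∎

Let a finite set $I$ be partitioned into classes $I_1,\dots,I_J$. Let $\omega\subseteq I$ contain each element independently, with arbitrary probabilities. Call two subsets of $I$ *neighbors* if one contains the other and their difference lies in a single class.

**Lemma B.2.**

1. Let $Y\le Y^+$ be $\mathbb N_0$-valued functions such that $Y(\omega)\le Y^+(\omega')$ for all neighbors $\omega,\omega'$, in either order. If $r$ is an integer median of $Y$, then
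$$\mathbb E|Y-r|\le4J\,\mathbb E(Y^+-Y).$$
2. Let $F,G$ take values in $[0,1]$, and let $\mathcal G$ be an event. Suppose that $F(\omega')\le F(\omega)$ and $G(\omega')\le G(\omega)$ for all neighbors $\omega\subseteq\omega'$ that both lie in $\mathcal G$. Then
$$\operatorname{Cov}(F,G)\ge-4J\,\mathbb P(\mathcal G^c).$$

*Proof.* For the first statement, fix $i\ge1$ and a class $I_a$. Let $\mathbb P_a$ denote probability conditional on $\omega\setminus I_a$. In the cube of subsets of $I_a$, put $A=\{Y\ge i\}$ and $\alpha=\mathbb P_a(A)$. The upward closure $A^\uparrow$ and the downward closure $A^\downarrow$ both lie in $\{Y^+\ge i\}$. By Harris's inequality,
$$\alpha\le\mathbb P_a(A^\uparrow\cap A^\downarrow)\le\mathbb P_a(A^\uparrow)\,\mathbb P_a(A^\downarrow)\le\mathbb P_a(Y^+\ge i)^2 .$$
Therefore
$$\mathbb P_a(Y<i\le Y^+)\ge\sqrt\alpha-\alpha\ge\tfrac12\alpha(1-\alpha).$$
The Efron–Stein inequality over the $J$ classes now gives
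$$\mathbb P(Y\ge i)\,\mathbb P(Y<i)\le2J\,\mathbb P(Y<i\le Y^+).$$
Since $r$ is a median,
$$\mathbb E|Y-r|=\sum_{i\ge1}\min\{\mathbb P(Y\ge i),\mathbb P(Y<i)\}\le4J\sum_{i\ge1}\mathbb P(Y<i\le Y^+).$$
The last sum equals $\mathbb E(Y^+-Y)$.

For the second statement, define
$$F_a(\omega)=\max\{F(\omega'):\ \omega'\in\mathcal G,\ \omega'\supseteq\omega,\ \omega'\setminus\omega\subseteq I_a\},$$
with $\max\emptyset=0$, and define $G_a$ likewise. These functions are nonincreasing in the coordinates of $I_a$, and they agree with $F$ and $G$ on $\mathcal G$.

Let $E_a$ be conditional expectation given the first $a$ classes, and put $\Delta_a=E_a-E_{a-1}$. Then
$$\operatorname{Cov}(F,G)=\sum_a\mathbb E[\Delta_aF\,\Delta_aG].$$
Both $E_aF_a$ and $E_aG_a$ are nonincreasing in class $a$. Harris's inequality, applied conditionally on the earlier classes, gives $\mathbb E[\Delta_aF_a\,\Delta_aG_a]\ge0$.

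All these increments are bounded by one in absolute value. Moreover, $\mathbb E|\Delta_a(F-F_a)|\le2\,\mathbb P(\mathcal G^c)$, and the same holds for $G$. Each term of the sum is thus at least $-4\,\mathbb P(\mathcal G^c)$. ∎

### B.2 Proof of Theorem 3.1

Restricting $X$ to a large ball changes its diagram by an arbitrarily small amount in expected total variation. This follows from dominated convergence, since $\mathbb E|X|^{k+1}<\infty$. We may therefore assume that the mean measure has bounded support.

Write $A^\varepsilon$ for the closed $\varepsilon$-neighborhood of $A\subset\mathbb R^2$ in the supremum norm. For all small $\varepsilon>0$,
$$K^\varepsilon\subset\Omega\setminus W,\qquad \mathcal M(K^\varepsilon)^\varepsilon\subset U.$$
Fix such an $\varepsilon$. Choose $h<\varepsilon/\sqrt D$, and choose $T$ larger than twice every death coordinate in $K^\varepsilon$.

Round the points of $X$ to the lattice $h\mathbb Z^D$ using half-open cubes, and let $\omega$ be the resulting set. Only finitely many sites can be occupied, and they are occupied independently. By (F1), the diagrams of $X$ and $\omega$ are at bottleneck distance less than $\varepsilon$.

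Put $Y=\mathrm{PD}(\omega)(K^\varepsilon)$ and $Y^+=\mathrm{PD}(\omega)(\mathcal M(K^\varepsilon))$. Points of $\mathcal M(K^\varepsilon)$ are more than $\varepsilon$ from the diagonal, so
$$\mathrm{PD}(X)(K)\le Y\le Y^+\le\mathrm{PD}(X)(U).\tag{2}$$

Choose an integer $\ell>2T/h$, and partition the lattice into the $J=\ell^D$ cosets of $\ell h\mathbb Z^D$. Lemma B.1 applies to any two neighbors and gives $Y(\omega)\le Y^+(\omega')$ in either order. By Lemma B.2(1) and (2),
$$\mathbb E|\mathrm{PD}(X)(K)-r|\le\mathbb E|Y-r|+\nu_X(U\setminus K)\le(4J+1)\,\nu_X(U\setminus K).$$
The number $J$ depends only on $D$, $K$ and $U$. ∎

### B.3 Proof of Theorem 3.2

Let $\nu_{X_j}\to\nu$ vaguely on $U_0\supset\mathcal M(K_0)$. As above, we may assume that each mean measure has bounded support. Choose a compact neighborhood $K\subset\Omega\setminus W$ of $K_0$ and an open set $U\supset\mathcal M(K)$ with compact closure in $U_0$.

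The compact set $\overline U\setminus\operatorname{int}K$ misses $K_0$. Hence, for every continuous $g$,
$$\nu_{X_j}(U\setminus K)\to0,\qquad\int_Kg\,d\nu_{X_j}\to\int g\,d\nu.\tag{3}$$
Theorem 3.1 shows that $\nu(K_0)=\lim_j\nu_{X_j}(K)$ is an integer.

Suppose that this integer is one. Fix any sufficiently small $\varepsilon$, and round $X_j$ to $\omega_j$ as in Section B.2. The number of classes does not depend on $j$. By Theorem 3.1 and (3), all four counts in (2) converge to one in $L^1$.

On $\mathcal G=\{Y=Y^+=1\}$, let $z(\omega)$ be the unique bar in $K^\varepsilon$. Take neighbors $\omega\subseteq\omega'$ in $\mathcal G$. Lemma B.1 matches $z(\omega)$ to a bar of $\omega'$ in $\mathcal M(K^\varepsilon)$, which must be $z(\omega')$. Thus $z(\omega')\le z(\omega)$. Lemma B.2(2) gives
$$\liminf_j\operatorname{Cov}\bigl(\varphi(z(\omega_j))1_{\mathcal G},\ \psi(z(\omega_j))1_{\mathcal G}\bigr)\ge0.$$

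When all four counts equal one, $z(\omega_j)$ is within $\varepsilon$ of the unique bar of $X_j$ in $K$. By (3) and the $L^1$ convergence of the counts,
$$\limsup_j\Bigl|\mathbb E[g(z(\omega_j))1_{\mathcal G}]-\int g\,d\nu\Bigr|\le\sup_{z\in K,\ |z'-z|_\infty\le\varepsilon}|g(z')-g(z)|.$$
Apply this to $g=\varphi$, $\psi$ and $\varphi\psi$, and let $\varepsilon\to0$. ∎

## C Proofs for Section 4

Embedding a cloud isometrically in a larger Euclidean space changes neither filtration. We may therefore take $D=k+1$ in the constructions.

### C.1 Proof of Proposition 4.1

**Step 1: a block with wells.** Let $z_i=(b_i,d_i)\in\Omega$ for $i=1,\dots,J$, with repetitions allowed. Choose disjoint closed balls $B_i\subset\mathbb R^k$, with centers $c_i$ and radii $d_i$, in the interior of a closed cube $Q$. Put $H=4\max_i d_i$ and
$$F=(Q\times[0,H])\setminus\bigcup_i\bigl(\operatorname{int}B_i\times(0,H]\bigr).$$

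Each well has a lid $Z_i$ in its mouth $B_i\times\{H\}$.

- If $z_i\in W$, the lid is a single point at distance $2b_i-d_i$ from the center of the mouth.
- Otherwise, the lid is the mouth with a concentric open ball of radius $b_i$ removed.

In both cases, the largest open $k$-ball in the mouth that avoids the lid has radius $b_i$. For $S\subseteq\{1,\dots,J\}$, put $F(S)=F\cup\bigcup_{i\in S}Z_i$.

**Step 2: the Čech filtration.** Consider the complement of $F(S)_t$. Any point of it outside the box $Q\times[0,H]$ can move to infinity along an outward normal ray, which increases its distance to every point of the box.

The part of the complement in well $i$ consists of the points $(x,y)$ with $|x-c_i|<d_i-t$ and $t<y\le H$. If $i\in S$, those within distance $t$ of $Z_i$ are removed. This part is empty for $t\ge d_i$. For $t<d_i$ it is nonempty and connected, because each of its points can move downward into the convex portion $y<H-t$.

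This part is a bounded component exactly when it misses the mouth. That happens exactly when $i\in S$ and $t\ge b_i$. By (F3), the rank of $H_k(F(S)_s)\to H_k(F(S)_t)$ is $\#\{i\in S:b_i\le s,\ d_i>t\}$.

Let $A\subset F(S)$ be finite and $h$-dense. Since $A_t\subseteq F(S)_t\subseteq A_{t+h}$, for $h<s\le t-h$ we have
$$\#\{i\in S:b_i\le s-h,\ d_i>t\}\le\beta^{s,t}(A)\le\#\{i\in S:b_i\le s,\ d_i>t-h\}.\tag{4}$$

**Step 3: the Vietoris–Rips filtration.** Let $k=1$ and $h<\min_id_i$. We show that (4) also holds for the Vietoris–Rips number $\beta^{2s,2t}(A)$.

The Čech complex at time $s$ is contained in the Vietoris–Rips complex at time $2s$ and has the same edges. The induced map on $H_1$ is therefore onto, which gives the upper bound.

For the lower bound, put $o_i=(c_i,H/2)$. Suppose that a subset of $A$ of diameter less than $2d_i$ had $o_i$ in its convex hull. Its vertices would have heights strictly between $0$ and $H$, and so would satisfy $|x-c_i|\ge d_i$. By the diameter bound, they would all lie on one side of the well, a contradiction. Hence the winding number about $o_i$ is a well-defined functional on Vietoris–Rips homology at time $2t$ whenever $t<d_i$.

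For $i\in S$, the boundary of well $i$ is a polygon with vertices in $F(S)$ and sides of length at most $2b_i$. Moving its vertices to $A$ gives a cycle present at time $2b_i+2h$. This cycle winds once about $o_i$ and zero times about every other $o_j$. The cycles counted on the left of (4) are thus independent at time $2t$.

To obtain the bars $z_i$ for Vietoris–Rips, we rescale the construction by $1/2$.

**Step 4: the Poisson cloud.** Assign $a_i\in(0,1]$ to each index, with $a_i=1$ if $z_i\notin W$. Choose finite $h$-dense subsets of $F$ and of every lid with $a_i=1$, and put mass $\tau$ on each chosen point. If $a_i<1$, put mass $-\log(1-a_i)$ on the single point of $Z_i$, so that it is present with probability $a_i$.

Let $\tau\to\infty$ and then $h\to0$. For fixed $h$ the number of bars is bounded, so the event that a point of mass $\tau$ is missing contributes nothing in the first limit. By (4), the expected persistent Betti numbers converge to those of $\sum_ia_i\delta_{z_i}$ whenever $s$ and $t$ avoid the finitely many endpoints. Inclusion–exclusion on rectangles gives vague convergence.

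Finitely supported measures on $W$ are vaguely dense among the finite measures concentrated on $W$. Since the $z_i$ may repeat, the first assertion follows.

Finally, replace each atom of a mean measure by a smooth bump of the same mass and radius $h'$. The old and new clouds can be coupled within Hausdorff distance $h'$. By (F1), the new $\beta^{s,t}$ lies between the old $\beta^{s-2h',t+2h'}$ and $\beta^{s+2h',t-2h'}$. Letting $h'\to0$ proves the second assertion. ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

If $O\subseteq W$, apply Proposition 4.1. Otherwise, choose closed squares $K_1,K_2\subset O\setminus W$ with $K_1$ strictly above and strictly to the left of $K_2$. No point of $K_1$ is comparable to a point of $K_2$, so $\mathcal M(K_1)\cap K_2=\emptyset$.

Let $f$ be a smooth probability density with mass $1/2$ in each square. If $f$ were a Poisson limit, then $f1_{K_1}$ would be a Poisson limit on $\Omega\setminus K_2$. This contradicts Theorem 3.2(1), and Theorem 4.2 follows.

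In Corollary 4.3(1), sufficiency is Proposition 4.1. For necessity, apply Theorem 3.2(1) to $a_i\delta_{z_i}$ on $\Omega\setminus\{z_j:j\ne i\}$.

For Corollary 4.3(2), closedness follows from Section 2.2. Any probability density is close in $L^1$ to $(1-\eta)f_0+\eta f_1$, where $f_0,f_1$ are compactly supported probability densities and $\eta\in(0,1)$ is small. We can choose the support $K_1$ of $f_1$ outside $W$, and so far away that $\mathcal M(K_1)$ misses the support of $f_0$. By Theorem 3.2(1), this mixture is not a Poisson limit. ∎

### C.3 Proof of Proposition 4.4

Fix an open set $U\supset\mathcal M(\{z_0\})$ with compact closure in $\Omega$.

**Lemma C.1.** There are a finite set $F\subset\mathbb R^2$, an open disc $P$, and a diffeomorphism $\Theta$ from $P$ onto a neighborhood of $z_0$ with the following property. For every nonempty finite $Z\subset P$, the diagram of $F\cup Z$ has exactly one bar in $U$. This bar is the coordinatewise minimum of $\Theta(Z)$.

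*Proof.* Write $z_0=(b_0,d_0)$. On the circle of radius $d_0$ about the origin, choose a finite set $A$ such that:

- it contains the vertices $x_0,c,c'$ of an equilateral triangle;
- one point $a$ adjacent to $x_0$ satisfies $|x_0-a|=2b_0$;
- all other adjacent pairs are at distance less than $2b_0$.

This is possible because $2b_0<d_0$. Proposition 5.1 of Han et al. states that a finite subset of a circle, not contained in an open semicircle, has a single bar, from half the largest adjacent distance to the radius, provided these differ. So $\mathrm{PD}(A)=\delta_{z_0}$.

Obtain $F$ from $A\setminus\{x_0\}$ by moving every point except $c,c'$ strictly outside the circle, by at most $\delta$. Move $a$ so that its distance from $x_0$ is preserved, and keep its name. Take $\delta$ small, and then take $P$ to be a much smaller disc about $x_0$. By (F1), $F\cup Z$ has one bar near $z_0$ and no other bar in $U$.

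Let $R(x)$ be the circumradius of $x,c,c'$, and define
$$\Theta(x)=\bigl(\tfrac12|x-a|,\ R(x)\bigr).$$
Then $\Theta(x_0)=z_0$. At $x_0$, the two gradients are nonzero multiples of $x_0-a$ and $x_0$, which are linearly independent. So $\Theta$ is a diffeomorphism on a small $P$.

*Birth.* Put $s=\min_{x\in Z}|x-a|/2$. At time $s$, the discs cover the polygon through $F$ and a minimizing $x$, and hence enclose the origin.

Consider the ray from the origin through the middle of the original gap between $x_0$ and $a$. Every other chord of $A$ either misses this ray or is longer than $2b_0$. Both conditions survive small perturbations. Thus, for $t<s$, no edge of the Čech complex meets the ray, and no cycle winds around the origin.

Let $g=\operatorname{dist}(\cdot,F\cup Z)$, and let $O$ be the component of the origin in $\{g>s\}$. By (F3), $(s,\max_Og)$ is a bar. Since $g(0)$ is close to $d_0$, it is the bar near $z_0$.

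*Death.* Adjacent points of $A$ subtend angles less than $60^\circ$, so
$$\operatorname{dist}(y,A)^2\le d_0^2-\sqrt3\,d_0|y|+|y|^2.$$
The set $O$ lies in the disc of radius $d_0+\delta$, and $g$ is within $\delta$ of $\operatorname{dist}(\cdot,A)$. For small $\delta$, the maximum of $g$ on $O$ is therefore attained in $\{|y|\le d_0/2\}$.

For $x\in Z$, the triangle $x,c,c'$ is nearly equilateral. On $\{|y|\le d_0/2\}$, the distance to its vertex set is at most $R(x)$, by the law of cosines at its circumcenter. Hence $\max_Og\le\min_ZR$.

Conversely, let $x^*\in Z$ minimize $R$. The circles through $c,c'$ with centers near the origin have nested arcs on the side of $x_0$, which move outward as the radius grows. So no point of $Z$ lies inside the circle through $x^*,c,c'$. No point of $F$ does either, when $P$ is small enough. The center of this circle belongs to $O$, and there $g=R(x^*)$. ∎

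*Proof of Proposition 4.4.* Choose $V\subset\Theta(P)\setminus W$ so small that $\mathcal M(K)\subset U$ for every compact $K\subset V$. Divide $K$ into $J\times J$ equal cells with centers $z_{ij}$ and $f$-masses $\pi_{ij}>0$. Put
$$S(i,j)=\sum_{i'\ge i,\ j'\ge j}\pi_{i'j'}.$$

For $i,j<J$, split this sum into four masses: $\alpha_{00}=\pi_{ij}$, $\alpha_{10}=\sum_{i'>i}\pi_{i'j}$, $\alpha_{01}=\sum_{j'>j}\pi_{ij'}$ and $\alpha_{11}=S(i+1,j+1)$. Integrating the TP$_2$ inequality gives
$$S(i,j)S(i+1,j+1)-S(i+1,j)S(i,j+1)=\alpha_{00}\alpha_{11}-\alpha_{10}\alpha_{01}\ge0.$$

Let $G(i,j)=\log\{S(i,j)/S(J,J)\}$, with $G=0$ when an index equals $J+1$. Define
$$\lambda_{ij}=G(i,j)-G(i+1,j)-G(i,j+1)+G(i+1,j+1).$$
These numbers are nonnegative. For $i,j<J$ this is the preceding inequality, and otherwise it is the monotonicity of $S$. By telescoping, their sum outside the quadrant $\{i'\ge i,\ j'\ge j\}$ is $-\log S(i,j)$.

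Put mass $\lambda_{ij}$ at $\Theta^{-1}(z_{ij})$. Add mass $\tau$ at $\Theta^{-1}(z_{JJ})$ and at each point of $F$. Given that all the latter points are present, Lemma C.1 shows that the bar in $U$ is at least $z_{ij}$ with probability $S(i,j)$. Its law is therefore $\sum\pi_{ij}\delta_{z_{ij}}$. Let $\tau\to\infty$ and then $J\to\infty$. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

**One block.** A block consists of two points and two segments:
$$A=(0,0),\qquad E=(12,-16),\qquad B(u)=\bigl(\tfrac35u,\tfrac45u\bigr),\qquad C(v)=(v,0),$$
where $u\in[22,23]$ and $v\in[24,25]$. The distances are
$$|AB|=u,\qquad|AC|=v,\qquad|AE|=20,$$
$$|BC|^2=u^2+v^2-\tfrac65uv,\qquad|CE|^2=(v-12)^2+256,\qquad|BE|^2=u^2+\tfrac{56}5u+400.$$
All are nondecreasing in $u$ and $v$ and lie in $[20,35)$. The longest side of the quadrilateral $ABCE$ is $AB$, and its shorter diagonal is $AC$. Its diagram is therefore $\{(u,v)\}$.

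Take any finite subset of a block. For $t<20$, its complex is a disjoint union of complexes of collinear sets, so $H_1=0$. For $t\ge20$, consider the point with the smallest parameter on a segment. Its closed neighborhood contains that of every other point on the segment. Deleting these dominated points does not change the homotopy type.

Thus the diagram is $\{(u_{\min},v_{\min})\}$ if all four parts are occupied, and it is empty otherwise.

**Several blocks.** Translate block $i$ by $(2000i,0)$. For $t<35$, different blocks are disconnected. We show that $H_1=0$ for $t\ge35$.

Any two points $x,x'$ of the union satisfy $|x_2-x_2'|\le30|x_1-x_1'|$ and $|x_2-x_2'|<35$. Order the points by their first coordinates, and suppose that $x<x'<y$ and $|x-y|\le t$. If $x'$ and $y$ are in one block, then $|x'-y|<35\le t$. Otherwise,
$$|x-y|^2-|x'-y|^2=\langle x'-x,\ 2y-x-x'\rangle\ge(x_1'-x_1)(2\cdot1975-30\cdot70)\ge0 .$$
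In both cases $|x'-y|\le t$. So the neighbors of the leftmost point form a clique, and deleting that point does not change $H_1$. Repeating this gives $H_1=0$. The diagram of the union is therefore the sum of the diagrams of the blocks.

**The mean measure.** In block $i$, put mass $\log2$ on each of $A$ and $E$. On the two segments, use the densities
$$\frac{g_i(u)}{1-\int_{22}^ug_i}\qquad\text{and}\qquad\frac{f_i(v)}{1-\int_{24}^vf_i}.\tag{5}$$
Both have finite integrals. The points $A$ and $E$ are both present with probability $1/4$. The first points on the segments are independent, with sub-probability densities $g_i$ and $f_i$. This gives the stated intensity. ∎

### D.2 Proof of Theorem 5.2

Rescaling the plane only changes constants, so assume $M=26$. By symmetry, assume $m\le n$.

**Step 1: the family.** Fix nonzero $\varphi,\psi\in C_c^\infty(0,1)$ with $\varphi\ge0$, $\int\varphi=1/2$, $|\psi|\le1$ and $\int\psi=0$. For a constant $c_0\in(0,1/2]$, set
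$$\varrho=m^{-\bar s/(2\bar s+1)},\qquad\eta=c_0\varrho,\qquad k_a=\lceil\varrho^{-1/s_a}\rceil\ \ (a=1,2),\qquad\kappa=k_1k_2 .$$
Let $\varphi_i(b)=\varphi(k_1(b-22)-i+1)$ and $\psi_j(d)=\psi(k_2(d-24)-j+1)$. For $\theta\in\{-1,1\}^{k_1\times k_2}$, or $\theta=0$, use the cloud of Section D.1 with $k_1$ blocks and
$$g_i=k_1\varphi_i,\qquad f_i=\frac1{2k_1}\Bigl(1+\eta\sum_j\theta_{ij}\psi_j\Bigr).$$
Its intensity is supported on $[22,23]\times[24,25]$, where it equals
$$p^\theta(b,d)=\frac18\sum_i\varphi_i(b)\Bigl(1+\eta\sum_j\theta_{ij}\psi_j(d)\Bigr).$$

**Step 2: the model assumptions.** All deaths are less than $26$. The norm $\|w^2p^\theta\|_2$ is bounded below by a positive constant $L_0$, and $\|w^2p^\theta\|_\infty$ is bounded above. Both bounds depend only on $w$ and the fixed function $\varphi$.

Let $Z$ be the number of bars and $h(\ell)=\max(\ell,1)$. The blocks are independent and $\mathbb EZ=1/16$. So any subcollection of blocks produces exactly $\ell-1$ bars with probability at most $1/(\ell-1)!$. Hence
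$$\mathbb P(Z=\ell)\,p_\ell\le\frac{p^\theta}{(\ell-1)!}\qquad(\ell\ge1),$$
and (1) holds with a constant $N_0$.

**Step 3: smoothness and separation.** Put $\delta_\theta=w(p^\theta-p^0)$. The bumps have disjoint supports, so $\|\delta_\theta\|_2\ge c_1\eta$ for a constant $c_1>0$.

For each integer $r\ge0$, Leibniz's rule gives $\|\partial_a^r\delta_\theta\|_2\le C_r\eta k_a^r$. By Plancherel's identity and Hölder's inequality between $r=0$ and $r=\lceil s_a\rceil$,
$$\int|\xi_a|^{2s_a}|\hat\delta_\theta(\xi)|^2\,d\xi\le C\eta^2k_a^{2s_a}\le C\,4^{s_a}c_0^2 .$$
For small $c_0$, every pair $(p^0,p^\theta)$ with $\theta\ne0$ therefore belongs to $\mathrm H_1(c_1c_0\varrho)$.

**Step 4: the likelihood ratio.** Give the first sample the parameter $0$. Give the second sample either the parameter $0$ or a uniformly random sign array $\theta$.

Only the second density in (5) depends on $\theta$. At $\theta=0$ it is
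$$\lambda_0(v)=\frac1{2k_1-(v-24)}\le\frac1{k_1}.$$
Divide $[24,25]$ into $k_2$ equal cells. Since each $\psi_j$ has integral zero, on cell $j$ of block $i$ we have
$$\frac{\lambda_\theta}{\lambda_0}-1=\frac{1+\eta\theta_{ij}\psi_j}{1-\eta\theta_{ij}e_j}-1=\eta A_j(\theta_{ij}+\eta e_j),$$
where
$$e_j(v)=\lambda_0(v)\int_{24}^v\psi_j,\qquad A_j=\frac{\psi_j+e_j}{1-\eta^2e_j^2}.$$
Here $|e_j|\le1/\kappa$ and $|A_j|\le3$. Each cell has $\lambda_0$-mass at most $1/\kappa$.

Let $\mathcal L_\theta$ be the likelihood ratio of the complete data. The Poisson generating functional gives
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=\exp\Bigl\{m\int\Bigl(\frac{\lambda_\theta}{\lambda_0}-1\Bigr)\Bigl(\frac{\lambda_{\theta'}}{\lambda_0}-1\Bigr)\lambda_0\Bigr\},$$
where the integral runs over all $k_1$ segments. Put $x=m\eta^2/\kappa$. The exponent is at most
$$\sum_{i,j}a_{ij}\theta_{ij}\theta'_{ij}+18x,\qquad a_{ij}=m\eta^2\int_{\text{cell }j}A_j^2\lambda_0\le9x .$$

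Let $\mathcal L$ be the average of the $\mathcal L_\theta$. Averaging over independent $\theta,\theta'$ and using $\cosh y\le e^{y^2/2}$ gives
$$\mathbb E_0\mathcal L^2\le\exp(18x+41\kappa x^2).$$
Since $\kappa\ge\varrho^{-2/\bar s}$, we have
$$\kappa x^2\le c_0^4m^2\varrho^{4+2/\bar s}=c_0^4,\qquad x\le c_0^2.$$

The total variation distance between the null law and the mixture is thus at most
$$\tfrac12\bigl(e^{18c_0^2+41c_0^4}-1\bigr)^{1/2},$$
which is at most $\gamma$ for small $c_0$. For any test, the Type I error plus the average Type II error is then at least $1-\gamma$. The theorem follows with $c=c_1c_0$. ∎
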